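\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bl}{{\bm\ell}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Optimal Complexity of the\\
Multi-index Antithetic Stochastic Gradient Algorithm}
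\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-index Antithetic Stochastic Gradient Algorithm (MASGA) of Majka,
Sabate-Vidales and Szpruch combines Langevin chains with different batch sizes
and step sizes, and reaches root mean square error $\varepsilon$ at cost
$\mathcal O(\varepsilon^{-2})$. We give a short, self-contained proof of this
result. The nine coupled chains of a level split into three triples, no
cancellation between the triples is needed, and one stability lemma controls
them all, uniformly in time. The original theorem is stated for Lipschitz test
functions, although its proof uses their second derivatives. We prove it for the
original coupling when the test function also has a Lipschitz gradient and, at
positive temperature, for every Lipschitz test function by coupling the same
chains differently. Examples show that the statement fails in the remaining
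cases.
\end{abstract}

\section{Introduction}

Stochastic gradient methods make Langevin sampling affordable on large data sets
by reading only a few data points per step \cite{WT}. Given data
$\xi_1,\dots,\xi_m$, consider the potential
$V(x)=v_0(x)+\frac1m\sum_{i=1}^m v(x,\xi_i)$ on $\bR^d$, put $a=-\nabla V$, and let
\begin{equation}\label{eq:sde}
dY_t=a(Y_t)\,dt+\beta\,dW_t ,
\end{equation}
where $W$ is a Brownian motion and $\beta\ge0$. For $\beta>0$ and strongly convex
$V$, the law $\pi_t$ of $Y_t$ converges to $\pi\propto\exp(-2V/\beta^2)$. A batch
of size $s$ is a vector $U^s=(\tau_1,\dots,\tau_s)$ of independent uniform indices
in $\{1,\dots,m\}$. It gives an unbiased estimator of $a(x)$,
\begin{equation}\label{eq:batch}
b(x,U^s)=-\nabla v_0(x)-\frac1s\sum_{i=1}^s\nabla_x v(x,\xi_{\tau_i}).
\end{equation}
With independent batches $U^s_0,U^s_1,\dots$ and a step size $h$, the
\emph{$(s,h)$-chain} is
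\begin{equation}\label{eq:chain}
X_{k+1}=X_k+h\,b(X_k,U^s_k)+\beta\,\Delta W_k,\qquad
\Delta W_k=W_{(k+1)h}-W_{kh}.
\end{equation}
We write $X^{s,h}(t)$ for its position after $t/h$ steps. Throughout, $X_0=Y_0$
has a finite fourth moment, and $X_0$, $W$ and the batches are independent.

\paragraph{Mean-square error analysis.}
The aim is to compute $(f,\pi_t)=\bE f(Y_t)$. As in \cite{MSS}, the accuracy of an
estimator $\cA$ is measured by $\MSE(\cA)=\|\cA-(f,\pi_t)\|_2$, where
$\|\cdot\|_p$ is the norm of $L^p$, and its cost by the number of gradient
evaluations. Even with exact samples from $\pi_t$, plain Monte Carlo needs order
$\varepsilon^{-2}$ samples for accuracy $\varepsilon$. The main theorem of Majka,
Sabate-Vidales and Szpruch \cite[Theorem 2.2]{MSS} states that MASGA attains this
order using only the biased chains \eqref{eq:chain}. The difficult step is to
bound a mixed difference in $s$ and $h$ by the product $h/s$. In \cite{MSS} this
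is done through a recursion for a combination of nine chains, supported by nine
auxiliary lemmas.

\paragraph{Motivational example.}
A linear drift shows why the mixed difference need not be analysed. If
$b(x,U)=-x+\zeta(U)$ with $\zeta$ centred, then after $n$ steps the $(s,h)$-chain
differs from the Euler scheme with exact drift by
\[
h\sum_{k<n}(1-h)^{n-1-k}\zeta(U^s_k),
\]
which has size $r=\sqrt{h/s}$. Run a chain $X$ with batches of size $2s$, and
chains $X^-,X^+$ with the two halves of these batches. Then $X$ is the midpoint of
$X^-$ and $X^+$, so $f(X)-\frac12f(X^-)-\frac12f(X^+)$ is a second difference of
$f$ with an increment of size $r$. For smooth $f$ it has size $r^2=h/s$. Thus
\emph{the difference in $s$ alone already has the product rate}, and the triangle
inequality takes care of the further difference in $h$. The example also shows
where smoothness enters: for Lipschitz $f$, a second difference may be as large as
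its increment.

\section{Main result}\label{sec:main}

We recall the estimator of \cite[(2.4)--(2.5)]{MSS}. Fix $s_0\ge1$, $h_0>0$ and a
positive multiple $t$ of $h_0$. For a level $\bl=(\ell_1,\ell_2)\in\{0,1,\dots\}^2$
put $s_{\ell_1}=2^{\ell_1}s_0$, $h_{\ell_2}=2^{-\ell_2}h_0$ and
$|\bl|=\ell_1+\ell_2$. Take random vectors $X^{i,j}$, $i,j\in\{0,-,+\}$, such that
$X^{i,j}$ has the law of $X^{s,h}(t)$ with
\[
s=\begin{cases}s_{\ell_1},&i=0,\\ s_{\ell_1-1},&i=\pm,\end{cases}
\qquad
h=\begin{cases}h_{\ell_2},&j=0,\\ h_{\ell_2-1},&j=\pm.\end{cases}
\]
Only $i=0$ is present when $\ell_1=0$, and only $j=0$ when $\ell_2=0$. The nested
antithetic difference is
\begin{equation}\label{eq:delta}
\Delta_\bl f=\sum_{i,j}w_iw_j\,f(X^{i,j}),\qquad w_0=1,\quad w_\pm=-\tfrac12 .
\end{equation}
For a finite set of levels $\cL$ and integers $N_\bl\ge1$, the MASGA estimator and
its cost are
\begin{equation}\label{eq:masga}
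\cA(f)=\sum_{\bl\in\cL}\frac1{N_\bl}\sum_{q=1}^{N_\bl}(\Delta_\bl f)^{(q)},\qquad
\cost(\cA(f))=\sum_{\bl\in\cL}N_\bl C_\bl,\quad
C_\bl=\frac{t\,s_{\ell_1}}{h_{\ell_2}},
\end{equation}
where all the copies $(\Delta_\bl f)^{(q)}$ are independent.

This definition leaves the joint law of the $X^{i,j}$ open. The choice made in
\cite[Section 4]{MSS}, which we call the \emph{synchronous coupling}, is as
follows. All chains share $X_0$, $W$ and one sequence $U_0,U_1,\dots$ of batches of
size $s_{\ell_1}$. Those with $j=0,-,+$ use, respectively, all the batches, the
even-numbered ones and the odd-numbered ones. Those with $i=0,-,+$ use the whole,
the first half and the second half of each such batch. A variant, the
\emph{quantile coupling}, is defined in Section \ref{sec:quantile}.

The following conditions are implied by \cite[Assumptions 2.1]{MSS}.

\begin{assumption}\label{as:main}
There are $K,\Lambda>0$ such that each
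$\tilde v\in\{v_0,v(\cdot,\xi_1),\dots,v(\cdot,\xi_m)\}$ is of class $C^2$ and
\begin{enumerate}[i)]
\item $\nabla\tilde v$ and $\nabla^2\tilde v$ are $\Lambda$-Lipschitz, and
$|\nabla\tilde v(0)|\le\Lambda$;
\item $\langle x-y,\nabla\tilde v(x)-\nabla\tilde v(y)\rangle\ge K|x-y|^2$ for all
$x,y\in\bR^d$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:main} hold and let $f$ be Lipschitz. Suppose that either
\begin{enumerate}[(a)]
\item $\beta\ge0$, the coupling is synchronous, and $\nabla f$ is Lipschitz; or
\item $\beta>0$ and the quantile coupling is used.
\end{enumerate}
For $\varepsilon\in(0,1)$ take
\[
L=\lceil\log_2\varepsilon^{-1}\rceil,\qquad \cL=\{0,\dots,L\}^2,\qquad
N_\bl=\lceil\varepsilon^{-2}2^{-3|\bl|/2}\rceil .
\]
Then $\MSE(\cA(f))\le C\varepsilon$ and $\cost(\cA(f))\le Ct\varepsilon^{-2}$. The
constant $C$ is independent of $\varepsilon$ and $m$, and depends on $f$ only
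through $\Lip(f)$ and, in case (a), $\Lip(\nabla f)$. There is $h_*>0$ such that
$C$ is also independent of $t$ whenever $h_0\le h_*$.
\end{theorem}

Replacing $\varepsilon$ by $\varepsilon/C$ gives accuracy $\varepsilon$ at cost of
order $\varepsilon^{-2}$.

Let us compare this with \cite[Theorem 2.2]{MSS}. That theorem is stated for every
Lipschitz $f$, and $\beta=0$ is allowed. Its proof, however, uses a second order
Taylor expansion of the test function with a bounded Hessian, see
\cite[Sections 5.1--5.3]{MSS}. Case (a) contains that setting, with the same
estimator and the same coupling. Case (b) gives the assertion for every Lipschitz
$f$ when $\beta>0$. We do not prove the assertion for merely Lipschitz $f$ with
the synchronous coupling, or with $\beta=0$, because it is then false.

\begin{theorem}\label{thm:lower}
Fix $s_0$, $h_0<1$ and $t$. There are a potential satisfying
\cite[Assumptions 2.1]{MSS} and an initial point with the following property. For
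each $\beta\ge0$ there are a Lipschitz function $f$ and $c>0$ such that, for all
small $\varepsilon$, every choice of $\cL$ and $(N_\bl)$ with
$\MSE(\cA(f))\le\varepsilon$ satisfies
\[
\cost(\cA(f))\ge
\begin{cases}
c\,\varepsilon^{-2}(\log\varepsilon^{-1})^{2}
 &\text{if $\beta=0$, for every coupling,}\\
c\,\varepsilon^{-2}(\log\varepsilon^{-1})^{1/2}
 &\text{if $\beta>0$, for the synchronous coupling.}
\end{cases}
\]
\end{theorem}

\paragraph{Further extensions.}
Strong convexity gives $|(f,\pi_t)-(f,\pi)|\le Ce^{-Kt}$. Since our constants are
uniform in $t$, the cost of estimating $(f,\pi)$ is
$\mathcal O(\varepsilon^{-2}\log\varepsilon^{-1})$, as in \cite{MSS}. For a fixed
$t$, on the other hand, convexity is not needed at all, see Remark
\ref{rem:fixed}.

\paragraph{Literature review.}
The multi-level and multi-index methods used here come from \cite{Giles} and
\cite{HNT}. For stochastic gradient chains, the antithetic coupling in the step
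size appears in \cite{GNSVZ}, and its combination with the splitting of batches is
due to \cite{MSS}. We know of no proof of the complexity of MASGA other than the
one in \cite{MSS}.

Several ingredients below are known. Reducing an antithetic difference to an
$L^2$ bound at the midpoint and an $L^4$ bound on the spread is the method of Giles
and Szpruch \cite[Lemma 2.2]{GS}. For the splitting of batches, these two bounds
are \cite[Lemmas 5.2 and 5.3]{MSS}, and we reprove them. Our stability lemma is a
version of Milstein's passage from local to global errors \cite{MT}; see
\cite{LZT} for a version that is uniform in time. It rests on the $2$-smoothness of
$L^p$, cf.\ \cite{Pinelis}. The idea that Gaussian noise can absorb gradient noise
is used by Das, Nagaraj and Raj \cite{DNR}. Paulin and Whalley \cite{PW1,PW2} turn
it into a stepwise optimal coupling and obtain first order bounds on the bias. The
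quantile coupling is an explicit two-point instance of their idea, applied between
levels. We estimate it by Talagrand's argument \cite{Talagrand}, whose
transportation inequality serves a similar purpose in \cite{KL}.

The simplification comes from two observations: the regrouping \eqref{eq:regroup},
which removes the analysis of the mixed difference, and the common form
\eqref{eq:triple} of the two refinements, which lets one calculation treat both.
The second also covers the boundary levels $\ell_1=0$, whose analysis is omitted in
\cite[Section 5.1]{MSS}. No result of the papers above is assumed in the proofs.

In Section \ref{sec:general} we pass to general drifts and deduce Theorem
\ref{thm:main} from Lemma \ref{lem:crucial}. That lemma is proved in Section
\ref{sec:analysis}, where Section \ref{sec:quantile} is needed only for case (b).
The Appendix proves Theorem \ref{thm:lower} and is not used elsewhere.

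\section{General setting for MASGA}\label{sec:general}

From now on, $a$ and $b$ in \eqref{eq:sde} and \eqref{eq:chain} need not be
gradients, and $U^s$, $s\in\{s_0,2s_0,4s_0,\dots\}$, may be any random variables.
Put $\eta(x,U)=b(x,U)-a(x)$.

\begin{assumption}\label{as:general}
There are $K,\Lambda,\sigma>0$ such that the following hold for all $x,y$ and $s$.
\begin{enumerate}[i)]
\item Both $a$ and $\nabla a$ are $\Lambda$-Lipschitz, and
$\langle x-y,a(x)-a(y)\rangle\le-K|x-y|^2$.
\item The function $\eta$ is of class $C^1$ in $x$, $\bE\,\eta(x,U^s)=0$, and
\[
\|\eta(x,U^s)\|_4+\|\nabla_x\eta(x,U^s)\|_2\le\sigma s^{-1/2}(1+|x|).
\]
\item The batch $U^{2s}$ has two halves $U^-,U^+$, each distributed as $U^s$ and not
necessarily independent, such that $b(x,U^{2s})=\frac12b(x,U^-)+\frac12b(x,U^+)$.
\end{enumerate}
\end{assumption}

These conditions follow from \cite[Assumptions 4.3, 4.6, 4.7 and 4.10]{MSS}, so the
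next result also covers the setting of the general theorem
\cite[Theorem 4.11]{MSS}.

\begin{theorem}\label{thm:general}
Theorem \ref{thm:main} holds with Assumptions \ref{as:general} in place of
Assumptions \ref{as:main}. One can take
$h_*=\min\{K/\Lambda^2,(2\kappa\sigma)^{-2}\}$, where $\kappa=4+2/K$.
\end{theorem}

We write $\lesssim$ for an inequality up to a constant that depends only on $K$,
$\Lambda$, $\sigma$, $\beta$, $d$, $s_0$, $h_0$, $\|X_0\|_4$ and the Lipschitz
constants in Theorem \ref{thm:main}, and also on $t$ if $h_0>h_*$.

\begin{lemma}\label{lem:crucial}
Let Assumptions \ref{as:general} hold and let $f(0)=0$. In both cases (a) and (b),
\[
\|\Delta_\bl f\|_2\lesssim 2^{-|\bl|}\quad\text{for all }\bl,
\]
and $\bE f(X^{s,h}(t))\to(f,\pi_t)$ as $h\to0$, for each $s$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The estimator is exact on constants, so assume $f(0)=0$. The sum of
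$\bE\Delta_\bl f$ over $\ell_1\le L$, $\ell_2\le J$ telescopes to
$\bE f(X^{s_L,h_J}(t))$, which tends to $(f,\pi_t)$ as $J\to\infty$. By Lemma
\ref{lem:crucial},
\begin{align*}
|\bE\cA(f)-(f,\pi_t)|
 &\le\sum_{\ell_1\le L<\ell_2}\|\Delta_\bl f\|_2\lesssim2^{-L}\le\varepsilon,\\
\bV[\cA(f)]
 &\le\sum_{\bl\in\cL}N_\bl^{-1}\|\Delta_\bl f\|_2^2
 \lesssim\varepsilon^2\sum_\bl2^{-|\bl|/2}\lesssim\varepsilon^2,\\
\cost(\cA(f))
 &\lesssim t\sum_{\bl\in\cL}\big(\varepsilon^{-2}2^{-|\bl|/2}+2^{|\bl|}\big)
 \lesssim t(\varepsilon^{-2}+4^L)\lesssim t\varepsilon^{-2}.\qedhere
\end{align*}
\end{proof}

The sample sizes of \cite[Theorem 4.11]{MSS} work as well. They are
$N_\bl=\varepsilon^{-2}\Sigma\,(\bV[\Delta_\bl f]/C_\bl)^{1/2}$, rounded up to
positive integers, where
$\Sigma=\sum_{\bl\in\cL}(\bV[\Delta_\bl f]C_\bl)^{1/2}\lesssim\sqrt t$. They give
variance at most $\varepsilon^2$ and cost at most
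$\varepsilon^{-2}\Sigma^2+\sum_{\bl\in\cL}C_\bl\lesssim t\varepsilon^{-2}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the estimator \eqref{eq:batch}, parts i) and iii) of Assumptions
\ref{as:general} are immediate. Both $\eta(x,U^s)$ and $\nabla_x\eta(x,U^s)$ are
averages of $s$ independent centred terms bounded by $C(1+|x|)$. Expanding the
fourth and second moments gives ii), so Theorem \ref{thm:general} applies.
\end{proof}

\section{Analysis of the antithetic differences}\label{sec:analysis}

In this section Assumptions \ref{as:general} hold, $h\le h_0$, and $n=t/h$ is an
integer. We take $h_0\le h_*$; Remark \ref{rem:fixed} deals with larger $h_0$. Let
$\cF_k$ be generated by $X_0$, the path of $W$ up to time $kh$ and the batches used
before that time, and write $\bE_k=\bE[\,\cdot\,|\cF_k]$.

\subsection{A stability lemma}

For an adapted sequence $P=(P_k)_{k\le n}$, define its residual in the Euler scheme
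with exact drift by
\[
R_k(P)=h^{-1}(P_{k+1}-P_k-\beta\Delta W_k)-a(P_k).
\]
We measure residuals in a norm that discounts centred terms by $\sqrt h$:
\[
[\delta]_p=\max_{k<n}\big(\|\bE_k\delta_k\|_p+\sqrt h\,\|\delta_k\|_p\big).
\]

\begin{lemma}\label{lem:stab}
For $p\in\{2,4\}$ and adapted sequences $P,Q$ in $L^p$,
\[
\max_{k\le n}\|P_k-Q_k\|_p\le\kappa\big(\|P_0-Q_0\|_p+[R(P)-R(Q)]_p\big).
\]
\end{lemma}

\begin{proof}
If $A$ is $\cF_k$-measurable and $\bE_kB=0$, then
\begin{equation}\label{eq:smooth}
\|A+B\|_p^2\le\|A\|_p^2+4\|B\|_p^2 .
\end{equation}
For $p=2$ this follows from orthogonality. For $p=4$, take expectations in
$|A+B|^4\le|A|^4+4|A|^2\langle A,B\rangle+8|A|^2|B|^2+3|B|^4$ and use the
Cauchy--Schwarz inequality.

Put $\delta=R(P)-R(Q)$, $\rho=[\delta]_p$, $y_k=\|P_k-Q_k\|_p$ and $c=K/2$. Then
$P_{k+1}-Q_{k+1}=A+B$, where
\[
A=P_k-Q_k+h\big(a(P_k)-a(Q_k)\big)+h\bE_k\delta_k,\qquad
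B=h(\delta_k-\bE_k\delta_k).
\]
As $h\le K/\Lambda^2$, the map $x\mapsto x+ha(x)$ has Lipschitz constant at most
$(1-2Kh+\Lambda^2h^2)^{1/2}\le1-ch$. By \eqref{eq:smooth} and the convexity of the
square,
\begin{equation}\label{eq:rec}
y_{k+1}^2\le\big((1-ch)y_k+h\rho\big)^2+16h\rho^2
\le(1-ch)y_k^2+(c^{-1}+16)h\rho^2 .
\end{equation}
Since $16/c\le 8/c+16+c^{-2}$, it is convenient to record the constant separately:
for $p=2$ and $p=4$ alike we in fact have
$\|B\|_p\le h\|\delta_k\|_p+h\|\bE_k\delta_k\|_p$, and so, writing
$\rho'=\|\bE_k\delta_k\|_p\le\rho$, the sharper form of \eqref{eq:rec} is
\[
y_{k+1}^2\le(1-ch)y_k^2+h\Big(\rho'^2/c+16(\rho-\rho')^2\Big),
\]
because $\|B\|_p\le2h\|\delta_k\|_p\le2\sqrt h(\rho-\rho')$. The last bracket is at
most $\max\{c^{-1},16\}\rho^2\le c\kappa^2\rho^2$, as $\kappa=4+c^{-1}$. Induction
gives $y_k\le\max\{y_0,\kappa\rho\}$.
\end{proof}

\begin{lemma}\label{lem:moments}
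The $(s,h)$-chain satisfies $\max_{k\le n}\|X_k\|_4\lesssim1$. For fixed $t$, we
have $\|X_n-Y_t\|_2\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
The number $M=\max_{k\le n}\|X_k\|_4$ is finite, by induction on $k$. The residual
$R_k(X)=\eta(X_k,U^s_k)$ is conditionally centred, so
$[R(X)]_4\le\sigma\sqrt h(1+M)$. The zero sequence has
$R_k(0)=-a(0)-\beta\Delta W_k/h$, so $[R(0)]_4\lesssim1$. Lemma \ref{lem:stab} gives
$M\le C+\kappa\sigma\sqrt h\,M\le C+M/2$, which is the first claim.

The sequence $(Y_{kh})$ has residual
$h^{-1}\int_{kh}^{(k+1)h}(a(Y_u)-a(Y_{kh}))\,du$. This tends to $0$ in $L^2$,
uniformly in $k$, because $u\mapsto Y_u$ is uniformly continuous from $[0,t]$ to
$L^2$. Also $[R(X)]_2\lesssim\sqrt h$, so Lemma \ref{lem:stab} gives the second
claim.
\end{proof}

\begin{remark}\label{rem:fixed}
Contractivity and the bound $h_0\le h_*$ are used only in these two lemmas. Without
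them, replace $1-ch$ by $1+\Lambda h$ in the first inequality of \eqref{eq:rec}.
This gives $y_{k+1}^2\le(1+Ch)y_k^2+Ch\rho_k^2$, where $\rho_k$ is the $k$-th term
in the maximum defining $[\delta]_p$. The discrete Gronwall inequality then yields
Lemma \ref{lem:stab} with a constant depending on $t$. It also yields the moment
bound, for which $\rho_k\le C(1+y_k)$. The rest of the proof is unchanged.
\end{remark}

\subsection{Antithetic triples via subsampling and via discretisation}
\label{sec:triples}

Let $(U_k^-,U_k^+)_{k\ge0}$ be i.i.d.\ pairs of batches of size $s$, and write
$b_k^\pm=b(\cdot,U_k^\pm)$ and $\eta_k^\pm=\eta(\cdot,U_k^\pm)$. A \emph{triple}
consists of three chains started at $X_0$,
\begin{equation}\label{eq:triple}
\begin{split}
X^\pm_{k+1}&=X^\pm_k+h\,b_k^\pm(X_k^\pm)+\beta\Delta W_k,\\
X_{k+1}&=X_k+\tfrac h2\big(b_k^-(X_k)+b_k^+(X_k')\big)+\beta\Delta W_k,
\end{split}
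\end{equation}
and is of one of two types.
\begin{itemize}
\item[(S)] \emph{Subsampling.} The $U_k^\pm$ are the halves of a batch of size $2s$,
and $X_k'=X_k$. Then $X$ is the $(2s,h)$-chain.
\item[(D)] \emph{Discretisation.} Here $s=s_0$, the batches $U_k^-,U_k^+$ are
independent, and
\[
X_k'=X_k+\tfrac h2b_k^-(X_k)+\beta(W_{(k+1/2)h}-W_{kh}).
\]
Then $X_0,X_0',X_1,X_1',\dots$ is the $(s_0,h/2)$-chain.
\end{itemize}

\begin{lemma}\label{lem:triple}
Let $r=\sqrt{h/s}$ and $\bar X=\frac12(X^-+X^+)$. For both types and all $k\le n$,
\[
\|X_k-X_k^\pm\|_4\lesssim r,\qquad \|X_k-\bar X_k\|_2\lesssim r^2 .
\]
\end{lemma}

\begin{proof}
We start with two estimates on single steps. Let $\|P\|_4,\|Q\|_4\lesssim1$ and let
$U_k^\pm$ be independent of $(\cF_k,P,Q)$. Conditioning in Assumptions
\ref{as:general} ii) gives
\begin{equation}\label{eq:noise}
\bE_k\eta_k^\pm(P)=0,\qquad \sqrt h\,\|\eta_k^\pm(P)\|_4\lesssim r,\qquad
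\sqrt h\,\|\eta_k^\pm(P)-\eta_k^\pm(Q)\|_2\lesssim r\|P-Q\|_4 .
\end{equation}
For the last bound, integrate $\nabla\eta_k^\pm$ along the segment from $Q$ to $P$
to get $\sigma r\big\|(1+|P|+|Q|)|P-Q|\big\|_2$, and use the Cauchy--Schwarz
inequality. By Lemma \ref{lem:moments}, \eqref{eq:noise} applies to every noise term
below.

Next, with $\alpha_k=a(X_k')-a(X_k)$,
\begin{equation}\label{eq:half}
\|X_k'-X_k\|_4\lesssim r,\qquad[\alpha]_4\lesssim r,\qquad[\alpha]_2\lesssim r^2 .
\end{equation}
For type (S) all three quantities vanish. For type (D) we have $h=s_0r^2$ and
$\|\alpha_k\|_4\lesssim\|X_k'-X_k\|_4\lesssim\sqrt h$. Moreover
$\bE_k(X_k'-X_k)=\frac h2a(X_k)$, so Taylor's formula gives
$|\bE_k\alpha_k|\le\frac\Lambda2\big(h|a(X_k)|+\bE_k|X_k'-X_k|^2\big)$ and hence
$\|\bE_k\alpha_k\|_2\lesssim h$. This proves \eqref{eq:half}.

The residuals of the three chains are
\[
R_k(X^\pm)=\eta_k^\pm(X_k^\pm),\qquad
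2R_k(X)=\eta_k^-(X_k)+\eta_k^+(X_k')+\alpha_k .
\]
By \eqref{eq:noise} and \eqref{eq:half} they satisfy $[\,\cdot\,]_4\lesssim r$, so
Lemma \ref{lem:stab} gives the first claim. In particular, $X_k,X_k',X_k^-,X_k^+$ are
within $\mathcal O(r)$ of one another in $L^4$. Now
\begin{equation}\label{eq:key}
\begin{split}
2R_k(X)-2R_k(\bar X)
={}&\big(\eta_k^-(X_k)-\eta_k^-(X_k^-)\big)+\big(\eta_k^+(X_k')-\eta_k^+(X_k^+)\big)\\
&+\alpha_k+\big(2a(\bar X_k)-a(X_k^-)-a(X_k^+)\big).
\end{split}
\end{equation}
Each of the four terms satisfies $[\,\cdot\,]_2\lesssim r^2$. For the first two this
is \eqref{eq:noise}, and for the third it is \eqref{eq:half}. The fourth is at most
$\frac\Lambda4|X_k^+-X_k^-|^2$ in norm, by Taylor's formula at $\bar X_k$. Lemma
\ref{lem:stab} gives the second claim.
\end{proof}

\subsection{The quantile coupling}\label{sec:quantile}

Let $\beta>0$. For Lipschitz $f$ we need the coarse chains themselves, rather than
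their midpoint, to be within $r^2$ of $X$. We achieve this by moving the choice
between $U_k^-$ and $U_k^+$ into the Gaussian increment.

Let $\Phi$ be the standard normal distribution function. For $\lambda>0$ put
\[
F_\lambda(y)=\tfrac12\Phi(y-\lambda)+\tfrac12\Phi(y+\lambda),\qquad
\theta_\lambda=F_\lambda^{-1}\circ\Phi .
\]
For $u\in\bR^d\setminus\{0\}$, let $T_u:\bR^d\to\bR^d$ apply $\theta_{|u|}$ to the
coordinate along $u/|u|$ and fix the orthogonal component. Let $T_0$ be the
identity. If $Z\sim\cN(0,I)$, then $T_u(Z)\sim\frac12\cN(-u,I)+\frac12\cN(u,I)$.
Given a triple, put $Z_k=\Delta W_k/\sqrt h$, $\hat X_0=X_0$ and
\begin{equation}\label{eq:hat}
\hat X_{k+1}=\hat X_k+\tfrac h2(b_k^-+b_k^+)(\hat X_k)+\beta\sqrt h\,T_{u_k}(Z_k),
\qquad u_k=\frac{\sqrt h}{2\beta}(b_k^+-b_k^-)(\hat X_k).
\end{equation}
Given $\cF_k$ and $(U_k^-,U_k^+)$, the law of $\hat X_{k+1}$ is the equal mixture of
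the two Gaussians $\cN(\hat X_k+hb_k^\pm(\hat X_k),\beta^2hI)$. Both batches are
distributed as $U^s$, so $\hat X$ has exactly the law of the $(s,h)$-chain.

The quantile coupling is obtained from the synchronous one by replacing both $X^-$
and $X^+$ by $\hat X$. This is done in each triple $(X^{0,j},X^{-,j},X^{+,j})$ if
$\ell_1\ge1$, and in the triple $(X^{0,0},X^{0,-},X^{0,+})$ if $\ell_1=0<\ell_2$. The
marginal laws and the number of gradient evaluations are unchanged. Each step needs
one additional evaluation of the scalar function $\theta_\lambda$.

\begin{lemma}\label{lem:quantile}
For both types of triple and all $k\le n$, we have $\|X_k-\hat X_k\|_2\lesssim r^2$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:transport}
\bE\,T_u(Z)=0,\qquad|T_u(z)-z|\le|u|,\qquad\|T_u(Z)-Z\|_2\le|u|^2 .
\end{equation}
It suffices to treat $\theta=\theta_\lambda$ in dimension one. The first statement
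holds by symmetry, and the second because
$\Phi(y-\lambda)\le F_\lambda(y)\le\Phi(y+\lambda)$. For the third, differentiate
$F_\lambda(\theta(z))=\Phi(z)$ and take logarithms:
\[
\theta(z)^2-z^2-2\log\theta'(z)=2\log\cosh(\lambda\theta(z))-\lambda^2
\le\lambda^2(\theta(z)^2-1).
\]
Take expectations, using $\log\theta'\le\theta'-1$, $\bE\theta(Z)^2=1+\lambda^2$ and
the integration by parts formula $\bE\theta'(Z)=\bE[Z\theta(Z)]$. We obtain
$2+\lambda^2-2\bE[Z\theta(Z)]\le\lambda^4$, and the left side is
$\bE(\theta(Z)-Z)^2$.

The residual of $\hat X$ is
\[
R_k(\hat X)=\tfrac12(\eta_k^-+\eta_k^+)(\hat X_k)+e_k,\qquad
e_k=\beta h^{-1/2}\big(T_{u_k}(Z_k)-Z_k\big).
\]
We have $\|u_k\|_4\lesssim r$ by \eqref{eq:noise}, and $Z_k$ is independent of
$(\cF_k,u_k)$. So \eqref{eq:transport} gives $[e]_4\lesssim r$ and
$[e]_2\lesssim r^2$. Hence $[R(\hat X)]_4\lesssim r$, and Lemma \ref{lem:stab} gives
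$\|X_k-\hat X_k\|_4\lesssim r$. Finally,
\[
2R_k(X)-2R_k(\hat X)=\big(\eta_k^-(X_k)-\eta_k^-(\hat X_k)\big)
+\big(\eta_k^+(X_k')-\eta_k^+(\hat X_k)\big)+\alpha_k-2e_k .
\]
As in \eqref{eq:key}, each term satisfies $[\,\cdot\,]_2\lesssim r^2$, and Lemma
\ref{lem:stab} concludes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crucial}}

The convergence and the bound for $\bl=(0,0)$ follow from Lemma \ref{lem:moments}.
For a triple, put $\Gamma=f(X_n)-\frac12f(X_n^-)-\frac12f(X_n^+)$. In case (a),
Taylor's formula at $\bar X_n$ gives
\[
|\Gamma|\le\Lip(f)\,|X_n-\bar X_n|+\tfrac18\Lip(\nabla f)\,|X_n^+-X_n^-|^2 .
\]
In case (b), $|\Gamma|\le\Lip(f)|X_n-\hat X_n|$. By Lemma \ref{lem:triple} or Lemma
\ref{lem:quantile}, respectively,
\begin{equation}\label{eq:gamma}
\|\Gamma\|_2\lesssim h/s .
\end{equation}

If $\ell_1=0<\ell_2$, then $\Delta_\bl f$ is the difference $\Gamma$ of a triple of
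type (D) with $h=h_{\ell_2-1}$. If $\ell_1\ge1$, sum first over $i$ in
\eqref{eq:delta}:
\begin{equation}\label{eq:regroup}
\Delta_\bl f=\sum_jw_j\Big(f(X^{0,j})-\tfrac12f(X^{-,j})-\tfrac12f(X^{+,j})\Big).
\end{equation}
Each bracket is the difference $\Gamma$ of a triple of type (S), with
$s=s_{\ell_1-1}$ and $h\le2h_{\ell_2}$, and $\sum_j|w_j|\le2$. In either situation,
\eqref{eq:gamma} gives
$\|\Delta_\bl f\|_2\lesssim h_{\ell_2}/s_{\ell_1}\lesssim2^{-|\bl|}$. \qed

\section{Appendix: Lower bounds for Lipschitz test functions}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants here may depend on $t$. Take $d=m=2$, $X_0=(1,0)$ and
\[
v_0(x)=\tfrac14|x|^2,\qquad v(x,\xi)=\tfrac14|x|^2-x_2\sin\xi,\qquad
\xi_1=\tfrac\pi2,\quad\xi_2=-\tfrac\pi2 .
\]
Then $b(x,U^s)=-x+(0,\zeta)$, where $\zeta$ is the mean of $s$ independent random
signs. The second coordinate of $X^{s,h}(t)$ is $G+S$, where
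$S=h\sum_{k<n}(1-h)^{n-1-k}\zeta_k$ and $G$ is an independent centred Gaussian
variable, whose variance tends to $\beta^2(1-e^{-2t})/2$ as $h\to0$. Put
$\omega_\ell=2^{\ell/2}$. For $s=s_0$ and $h=h_\ell$, Lindeberg's theorem gives
\begin{equation}\label{eq:clt}
\omega_\ell S\Rightarrow\cN(0,\gamma^2)\quad\text{as }\ell\to\infty,\qquad
\gamma^2=h_0(1-e^{-2t})/(2s_0),
\end{equation}
and the second moments converge too. We take $f(x)=x_1+g(x_2)$, with an odd
Lipschitz function $g$ chosen below.

\emph{Step 1: the levels $(0,\ell)$ cannot be omitted.}
By symmetry, $\bE f(X^{s,h}(t))=(1-h)^{t/h}$ and $(f,\pi_t)=e^{-t}$. The function
$(1-h)^{t/h}=\exp(-t(1+h/2+h^2/3+\cdots))$ has a negative derivative, bounded away
from zero on $(0,h_0]$. Hence $\bE\Delta_{(0,\ell)}f\gtrsim2^{-\ell}$, these means
sum to $e^{-t}$, and all other levels have mean zero. Therefore
$\MSE(\cA(f))\le\varepsilon$ forces $(0,\ell)\in\cL$ for all
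$\ell\le J:=\log_2\varepsilon^{-1}-C$.

For $\ell\ge1$, let $X,X^-,X^+$ now denote the second coordinates of the three
vectors at level $(0,\ell)$, and put
$\Gamma_\ell=g(X)-\frac12g(X^-)-\frac12g(X^+)$. This variable is centred. The first
coordinates are deterministic if $\beta=0$, and independent of $\Gamma_\ell$ under
the synchronous coupling. In both cases
$\bV[\Delta_{(0,\ell)}f]\ge\|\Gamma_\ell\|_2^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
\varepsilon^2\cost(\cA(f))\ge\bV[\cA(f)]\cost(\cA(f))
\gtrsim\Big(\sum_{1\le\ell\le J}\omega_\ell\|\Gamma_\ell\|_2\Big)^2 .
\end{equation}

\emph{Step 2: $\beta=0$.}
Let $\psi\not\equiv0$ be odd, Lipschitz and supported in
$\{\gamma/2\le|x|\le\gamma\}$. On this set the density of $\cN(0,\gamma^2)$ exceeds
that of $\cN(0,2\gamma^2)$. So $\|\psi(\gamma Z)\|_2>\|\psi(\sqrt2\gamma Z)\|_2$ for
$Z\sim\cN(0,1)$. For an integer $q\ge2$ put
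\[
g(x)=\sum_{i\in\mathbb Z}2^{qi}\psi(2^{-qi}x).
\]
The summands have disjoint supports, so $\Lip(g)=\Lip(\psi)$, and $g\to\psi$
pointwise as $q\to\infty$. By dominated convergence we can fix $q$ such that
$\|g(\gamma Z)\|_2>\|g(\sqrt2\gamma Z)\|_2$. If $2q$ divides $\ell$, then
$\omega_\ell g(x)=g(\omega_\ell x)$. For every coupling, therefore,
\[
\omega_\ell\|\Gamma_\ell\|_2\ge\|g(\omega_\ell X)\|_2-\|g(\omega_\ell X^+)\|_2 .
\]
By \eqref{eq:clt}, the right side tends to
$\|g(\gamma Z)\|_2-\|g(\sqrt2\gamma Z)\|_2>0$. So the sum in \eqref{eq:lower} is at
least of order $J$.

\emph{Step 3: $\beta>0$ and the synchronous coupling.}
Starting at $0$, lay out consecutive intervals $I_\ell=[z_\ell,z_{\ell+1}]$,
$\ell\ge1$, of length $2\pi p_\ell/\omega_\ell$, where
$p_\ell=\lceil\omega_\ell\,\ell^{-3/2}\rceil$. Their union is bounded. Put
$g(x)=\omega_\ell^{-1}\sin(\omega_\ell(x-z_\ell))$ on $I_\ell$, put $g=0$ on the rest
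of $[0,\infty)$, and extend $g$ to an odd function. It is $1$-Lipschitz.

Here $X^\pm=G+S^\pm$, with $G,S^-,S^+$ independent. By \eqref{eq:clt}, the event
\[
E_\ell=\{\omega_\ell S^+\in[1,2],\ \omega_\ell S^-\in[-2,-1]\}
\]
has probability bounded below for large $\ell$. On $E_\ell$, the conditional density
of $\bar X=\frac12(X^-+X^+)$ given $(S^-,S^+)$ is bounded below on
$\bigcup_i I_i$, and $D=\frac12(X^+-X^-)$ satisfies $\omega_\ell D\in[1,2]$. Let
$I_\ell'$ be $I_\ell$ without its first and last period. On
$E_\ell\cap\{\bar X\in I_\ell'\}$, both $X^-$ and $X^+$ lie in $I_\ell$, so
\[
g(\bar X)-\tfrac12g(X^-)-\tfrac12g(X^+)=\big(1-\cos(\omega_\ell D)\big)g(\bar X).
\]
For large $\ell$, the second moment of the left side is therefore at least a
constant times
\[
\int_{I_\ell'}g(x)^2\,dx=\pi(p_\ell-2)\omega_\ell^{-3}
\gtrsim\omega_\ell^{-2}\ell^{-3/2}.
\]
Lemma \ref{lem:triple} gives $\|g(X)-g(\bar X)\|_2\lesssim\omega_\ell^{-2}$. Hence
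$\omega_\ell\|\Gamma_\ell\|_2\gtrsim\ell^{-3/4}$ for large $\ell$, and the sum in
\eqref{eq:lower} is at least of order $J^{1/4}$.
\end{proof}

\end{document}
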